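# Optimal Scaling of Metropolis Algorithms: Counting Valleys to Validate 0.234

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bédard showed that a few fast components can change the acceptance curve of a Gaussian Metropolis algorithm, moving its optimal acceptance rate away from 0.234. We ask whether such a change can be recognized from the chain itself, run at a single proposal scaling. Call a downhill move followed at once by an uphill move a *valley*. We consider arbitrary positive targets whose log acceptance ratio is tight and has no limiting atom at 0. We prove that the acceptance curve is asymptotically that of Roberts, Gelman and Gilks at every scaling if and only if, at one scaling, the frequency of valleys is asymptotically $a^2/4$, where $a$ is the acceptance rate. No independence, smoothness or convexity is assumed. We also show that weak fast components lower the optimal rate, to first order, by 7.66 times the excess of valleys, whatever their density.

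Keywords: Optimal scaling, acceptance rate, contiguity, Gaussian smoothing, Markov chain Monte Carlo

## 1 Introduction

This paper gives a criterion for deciding, from the output of a Metropolis algorithm, whether the theory behind the usual tuning rule applies. The rule is due to Roberts, Gelman and Gilks [9]. For smooth targets with *iid* components, they proved that the acceptance rate at proposal scaling $\ell$ converges to

$$a(\ell)=2\Phi\big(-\ell\sqrt{E}/2\big), \tag{1}$$

for a constant $E>0$. The efficiency $\ell^2a(\ell)$ is then largest at $\hat\ell=2.38/\sqrt E$, which gives the asymptotically optimal acceptance rate (AOAR) 0.234.

Bédard [2], [3] studied product targets with unequal scales and found exactly when (1) survives. It fails when a finite number of components are much narrower than the rest. Sherlock and Roberts [11] obtained a corresponding dichotomy for spherically symmetric unimodal targets. Extensions for product targets appear in [5] and [6]. For general dependent targets, the closest results known to us are those of Sherlock [10] and of Yang, Roberts and Rosenthal [13]. They give sufficient conditions in terms of derivatives of the log density.

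All of these conditions require analytic knowledge of the target. Asymptotic normality of the log acceptance ratio is not a substitute: it holds for the rough targets of Vogrinc and Kendall [12], where (1) fails.

The limit in [3] suggests another approach. The fast components enter every accept/reject decision, so they make successive steps of the chain dependent. Must every departure from (1), whatever its cause, leave such a trace? If so, can one statistic measured at one scaling decide whether (1) holds at all scalings?

Under two nondegeneracy conditions, we answer both questions affirmatively. The statistic is the frequency of strict local minima in the sequence $\pi(X(0)),\pi(X(1)),\dots$. The resulting criterion is necessary and sufficient, and the target need only be positive and measurable.

The proof does not expand the target. We convolve it with an increasingly wide Gaussian and show that the log ratio of the smoothed target becomes affine in the proposal. This attaches to the target an intrinsic version of the constant $E_R$ of [3]. The valley count then detects whether this quantity is deterministic and the smoothing has left the acceptance rate unchanged.

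Section 2 describes the setting. The main results are in Section 3, a correction to 0.234 is derived in Section 4, and Section 5 is a discussion. Appendix A contains the proofs, which rely on the lemmas of Appendix B.

## 2 Sampling from a General Target

### 2.1 The Target and the Proposal

Let $\pi=\pi_d$ be a Borel probability density on $\mathbf R^d$ with $0<\pi<\infty$. We consider the stationary Metropolis chain $X(0),X(1),\dots$ with proposal $N(x,\ell^2\Sigma_d)$, where $\Sigma_d$ is positive definite. After a linear change of variables we may take $\Sigma_d=I_d$, so that all dependence on $d$ is carried by $\pi$.

Throughout, $Z$ is a standard normal vector independent of the current state, and $\phi,\Phi$ are the standard normal density and *cdf*. For a positive density $\rho$, write

$$L_\rho(x,z)=\log\frac{\rho(x+z)}{\rho(x)}.$$

With $X\sim\pi$, our two conditions are

$$\lim_{M\to\infty}\limsup_{d\to\infty}\mathrm P\big(|L_\pi(X,Z)|>M\big)=0, \tag{T}$$

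$$\lim_{\epsilon\to0}\limsup_{d\to\infty}\mathrm P\big(|L_\pi(X,Z)|\le\epsilon\big)=0. \tag{N}$$

They hold whenever the log ratio converges in law to a real random variable with no atom at 0. By Lemmas B.1 and B.2, they remain true when $Z$ is replaced by $\ell Z$.

The acceptance rate is $a(d,\ell)=\mathrm E[1\wedge e^{L_\pi(X,\ell Z)}]$. The expected squared jump per coordinate is $\ell^2a(d,\ell)+o(1)$. As in [11] and [13], the AOAR is the acceptance rate at which the limit of this quantity is maximized. In the model of [3], that limit is the speed measure $\upsilon(\ell)$ of the Langevin diffusion.

### 2.2 Valleys

We define the valley frequency and its excess by

$$\omega(d,\ell)=\mathrm P\big(\pi(X(0))>\pi(X(1))<\pi(X(2))\big),\qquad \delta(d,\ell)=\omega(d,\ell)-\tfrac14a(d,\ell)^2 .$$

Both can be estimated by counting, with no further evaluation of $\pi$.

Let $p(x)=\mathrm P(L_\pi(x,\ell Z)>0)$ and $q(x)=2p(x)+\mathrm P(L_\pi(x,\ell Z)=0)$. By reversibility, uphill and downhill moves are equally frequent, so $a(d,\ell)=\mathrm E[q(X)]$. Moreover, $X(0)$ and $X(2)$ are conditionally *iid* given $X(1)$, and uphill proposals are always accepted. Hence $\omega(d,\ell)=\mathrm E[p(X)^2]$, and under (N),

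$$\delta(d,\ell)=\mathrm{Var}\,p(X)+o(1)=\tfrac14\mathrm{Var}\,q(X)+o(1). \tag{2}$$

### 2.3 Targets with Fast Components

In [3], the target is a product of rescaled copies of a positive $C^2$ density $f$, where $(\log f)'$ is Lipschitz and has a finite fourth moment. Condition (4) of [3] says that $b\ge1$ of the components are fast. In our coordinates, they have a fixed joint density $F$ on $\mathbf R^b$.

Given the current state, the contribution of the other components to the log ratio converges in law to $G\sim N(-\sigma^2/2,\sigma^2)$, where $\sigma^2=\ell^2E_R$ and $E_R\ge0$ is a constant ([2]; [3, Appendix B]). With $X\sim F$, the limiting acceptance rate and, when $E_R>0$, the limiting excess are thus

$$a(\ell)=\mathrm E\big[1\wedge e^{L_F(X,\ell Z)+G}\big],\qquad \delta(\ell)=\mathrm{Var}\left(\mathrm E\left[\Phi\left(\frac{L_F(X,\ell Z)}{\sigma}-\frac\sigma2\right)\Big|\,X\right]\right). \tag{3}$$

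When there is no fast component, $L_F$ is absent and $E_R>0$.

## 3 Optimal Scaling Results

### 3.1 A Necessary and Sufficient Condition

Define $E_d$ by $a(d,1)=2\Phi(-\sqrt{E_d}/2)$. Under (T) and (N), $E_d$ is bounded away from 0 and $\infty$.

**Theorem 1.** *Suppose that (T) and (N) hold. The following are equivalent as $d\to\infty$:*

*(a) $\sup_{\ell>0}\big|a(d,\ell)-2\Phi(-\ell\sqrt{E_d}/2)\big|\to0$;*

*(b) $\delta(d,\ell)\to0$ for some $\ell>0$;*

*(c) $\delta(d,\ell)\to0$ for every $\ell>0$.*

*When they hold, the scaling $2.38/\sqrt{E_d}$ is asymptotically optimal and the AOAR is 0.234.*

**Remark 1** For a chain tuned to accept 23.4% of its proposals, the criterion is that 1.37% of the iterations be valleys. By (2), this is asymptotically the smallest frequency possible.

**Remark 2** The proof of the equivalence never uses that the index $d$ is the dimension. Arguing by contradiction therefore gives a uniform version. Fix $\epsilon>0$ and a function $r(M)$ tending to 0 as $M\to\infty$. Consider the targets, in any dimension, with $\mathrm P(|L_\pi(X,Z)|\notin[1/M,M])\le r(M)$ for all $M\ge1$. There is a $\delta_0>0$, depending only on $\epsilon$ and $r$, such that $\delta(d,1)\le\delta_0$ forces the supremum in (a) to be at most $\epsilon$.

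In the product model, the criterion recovers Bédard's dichotomy.

**Corollary 2.** *Consider the model of Section 2.3, and if $E_R=0$ assume that the level sets of $f$ are null. For every $\ell>0$, we have $\liminf_d\delta(d,\ell)>0$ when Condition (4) of [3] holds, and $\delta(d,\ell)\to0$ when it fails.*

Three examples explain the form of Theorem 1.

*The correlation of successive acceptances is not the right statistic.* Take $\pi(x)\propto h(d(|x|-1))$ with $h(r)=\exp(-e^r)$, and $\Sigma_d=d^{-2}I_d$. In the limit, $r=d(|X|-1)$ has density proportional to $h(r)e^r$, and a proposal adds an independent $N(\ell^2/2,\ell^2)$ variable to $r$. So (T) and (N) hold, $p(X)\to_p\Phi(-\ell/2)$, and (1) is valid. Yet the log ratio is not asymptotically normal, and the acceptance probability depends on $r$. The variance of that probability is the covariance of two successive acceptance indicators, which therefore stays positive.

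*Condition (N) cannot be dropped.* Take $h(r)=1\wedge e^{-2r}$ instead. As for any nonincreasing profile, reversibility shows that the acceptance rate is twice the probability of an inward proposal, so (1) still holds. But $p$ vanishes on $\{r<0\}$, which has limiting mass $1/2$. Hence $\delta(d,\ell)\to-\Phi(-\ell/2)^2/2$.

*Condition (T) cannot be dropped.* Take $\pi(x)\propto e^{-|x|^2/2}(\mathbf 1\{\sin(dx_1)>0\}+1/d)$ and $\Sigma_d=d^{-1}I_d$. From a typical state, half of the proposals fall in a gap. Thus $p(X)\to_p\frac12\Phi(-\ell/2)$ and $\delta(d,\ell)\to0$, while $a(d,\ell)\to\Phi(-\ell/2)$. The AOAR is 0.117.

### 3.2 The Gaussian Part of a Target

In Section 2.3, $E_R$ is found by discarding the fast coordinates. A general target has no distinguished coordinates, so we smooth it instead. Let $K_t\rho$ be the convolution of $\rho$ with $N(0,tI_d)$. For integrable $\rho\ge0$, set

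$$A_s(\rho)=\mathrm E\int\rho(x)\wedge\rho(x+\sqrt sZ)\,dx,$$

so that $a(d,\ell)=A_{\ell^2}(\pi)$.

**Theorem 3.** *Suppose that (T) holds. Every subsequence has a further subsequence along which $a(d,\ell)\to a(\ell)$ for all $\ell>0$, and along which there exist $t_d\to\infty$, Borel maps $\beta_d:\mathbf R^d\to\mathbf R^d$ and a finite random variable $\mathcal E\ge0$ with the following properties.*

*(a) Let $\tilde X\sim\tilde\pi=K_{t_d}\pi$ and $\beta=\beta_d(\tilde X)$. Then $|\beta|^2\Rightarrow\mathcal E$ and, for every $\ell>0$,*

$$L_{\tilde\pi}(\tilde X,\ell Z)=\ell\,\beta\cdot Z-\tfrac12\ell^2|\beta|^2+o_p(1). \tag{4}$$

*(b) For every $\ell>0$, with $t$ running through the integers,*

$$a(\ell)\le\tilde a(\ell):=2\mathrm E\big[\Phi(-\ell\sqrt{\mathcal E}/2)\big]=\lim_{t\to\infty}\lim_{d\to\infty}A_{\ell^2}(K_t\pi).$$

*(c) $\lim_{\ell\to\infty}\ell^{-2}\log a(\ell)=-\frac18\operatorname{ess\,inf}\mathcal E$.*

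The inequality in (b) cannot be an equality at one scaling without being an equality at all of them.

**Theorem 4.** *In the setting of Theorem 3, suppose that (N) also holds. Then either $a(\ell)<\tilde a(\ell)$ for all $\ell>0$, or $a(\ell)=\tilde a(\ell)$ for all $\ell>0$. In the second case $\mathcal E>0$ almost surely. Furthermore, in that case, if $\tilde X=X+W$ with $X\sim\pi$ and $W\sim N(0,t_dI_d)$ independent, then for every $\ell>0$,*

$$\mathrm P\Big(\operatorname{sgn}L_\pi(X,\ell Z)=\operatorname{sgn}\big(\beta\cdot Z-\tfrac12\ell|\beta|^2\big)\Big)\to1. \tag{5}$$

There are thus two ways for (1) to fail. Smoothing may strictly raise the acceptance rate, which extends the notion of fast components to arbitrary targets. Or $\mathcal E$ may be random, which produces the mixtures of (1) found in [11] and [13]. The valley count detects both.

## 4 A First-Order Correction to 0.234

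When the fast components are weak, the excess also measures how far the AOAR has moved. Let $u_*\approx1.1906$ be the unique maximizer of $u^2\Phi(-u)$ on $(0,\infty)$, and let $a_*=2\Phi(-u_*)=u_*\phi(u_*)\approx0.2338$.

**Theorem 5.** *Let $F=e^g$ be a $C^2$ density on $\mathbf R^b$ such that $\nabla^2g$ is bounded and $\mathrm E|\nabla g(X)|^4<\infty$ for $X\sim F$. Let $a$ and $\delta$ be as in (3), and let $\hat\ell$ be any maximizer of $\ell^2a(\ell)$. As $E_R\to\infty$,*

$$\delta(\hat\ell)\sim\frac{a_*^2V_0}{E_R^2},\qquad\text{where } V_0=\mathrm{Var}\big(\Delta g(X)+\tfrac12|\nabla g(X)|^2\big)>0,$$

*and*

$$a(\hat\ell)=a_*-\big(C_*+o(1)\big)\,\delta(\hat\ell),\qquad C_*=\frac{2u_*^2}{a_*(3-u_*^2)}\approx7.66 .$$

*Both statements remain true if $\delta$ is evaluated at the scaling whose acceptance rate is $a_*$.*

The hypotheses cover Section 2.3 and also allow the fast components to be dependent. The constant $C_*$ depends on neither $b$ nor $F$. In this regime, one can therefore tune to 0.234, count valleys, and correct the desired acceptance rate without identifying the fast components.

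## 5 Discussion

Under (T) and (N), the validity of (1) over all scalings is decided by the law of three consecutive values of $\pi(X(t))$ at a single scaling. Only their order matters.

The results have several limits. Theorem 1 characterizes the curve (1); a different curve might still have its optimum at 0.234 by coincidence. Efficiency means squared jump distance, with $d\to\infty$ before $\ell$ is optimized, and we claim no diffusion limit for general targets. The frequencies are stationary averages, so a run that misses part of the target cannot estimate them. Finally, the threshold $\delta_0$ in Remark 2 is not explicit. An explicit bound, and an analogue for Langevin proposals, would both be of interest.

## Appendix A. Proofs of the Theorems

Several ideas below have older sources. Lemma B.1 is a contiguity argument in the sense of Le Cam, and (4) has the form of local asymptotic mixed normality [8]. Obtaining invariance from the stabilization of a monotone quantity along a random walk is modelled on the entropy method [7]. Lemma B.4 solves an approximate Cauchy equation, in the spirit of linearity testing [4]. The positivity of Gaussian proposals used in Lemma B.2 is familiar from [1].

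The proof of Theorem 1 uses Theorems 3 and 4, which rest only on Appendix B.

### Proof of Theorem 1

Fix $\ell$, and put $s=\ell^2$, $V=\ell Z$ and $\eta(x,y)=\frac12\{1+\operatorname{sgn}(\pi(y)-\pi(x))\}$. Then $q(x)=2\mathrm E[\eta(x,x+V)]$. For any density $\rho$, the symmetry of $V$ gives

$$\int q\rho=\mathrm E\int\Big[\rho(x)\,\eta(x,x+V)+\rho(x+V)\big(1-\eta(x,x+V)\big)\Big]dx\ \ge\ A_s(\rho). \tag{A.1}$$

The bracket exceeds $\rho(x)\wedge\rho(x+V)$ by at most $|\rho(x+V)-\rho(x)|$. It equals this minimum when $\rho$ and $\pi$ put $x$ and $x+V$ in the same strict order.

*(b) implies (a).* It suffices to argue along a subsequence supplied by Theorem 3. Let $\ell$ be as in (b). By (2), $q(X)-a(d,\ell)\to_p0$. Lemma B.1 then gives $q(X+\sqrt tZ)-a(d,\ell)\to_p0$ for each fixed $t$. Since $q$ is bounded, (A.1) with $\rho=K_t\pi$ yields $\lim_dA_s(K_t\pi)\le a(\ell)$. Hence $a(\ell)=\tilde a(\ell)$, and we are in the second case of Theorem 4.

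Conditioning on $(X,W)$ in (5) gives $p(X)-\Phi(-\ell|\beta|/2)\to_p0$. As $\mathrm{Var}\,p(X)\to0$, the variable $\mathcal E$ is a positive constant $E$. So (1) holds at every scaling and $E_d\to E$. The convergence is uniform, because $a(d,\cdot)$ is nonincreasing (Lemma B.2) and its limit decreases continuously from 1 to 0.

*(a) implies (c).* Suppose that (c) fails at $\ell$. By (2), there is a subsequence along which $\mathrm{Var}\,q(X)\ge c>0$ and $E_d\to E\in(0,\infty)$. For $0<\epsilon\le1/4$, define the probability density

$$\pi'=\big\{1+\epsilon\,(q-a(d,\ell))\big\}\,\pi .$$

We have $\pi/2\le\pi'\le2\pi$ and $|L_{\pi'}-L_\pi|\le4\epsilon$. In particular, $\pi'$ satisfies (T), and it orders a pair as $\pi$ does whenever $|L_\pi|>4\epsilon$. Since $\int q\pi'=a(d,\ell)+\epsilon\,\mathrm{Var}\,q(X)$, the observations following (A.1) give

$$A_s(\pi')\ge a(d,\ell)+\epsilon c-2(e^{8\epsilon}-1)\,\mathrm P\big(|L_\pi(X,V)|\le4\epsilon\big).$$

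By (N), we can fix $\epsilon$ so small that

$$\liminf_dA_s(\pi')>2\Phi(-\ell\sqrt E/2). \tag{A.2}$$

Now apply Theorem 3 to $\pi'$, obtaining $a'$ and $\mathcal E'$. Since $\pi/2\le\pi'\le2\pi$, the curve $a'$ is within a factor 2 of (1) at every scaling. Part (c) of that theorem gives $\operatorname{ess\,inf}\mathcal E'=E$. Part (b) then gives $a'(\ell)\le2\Phi(-\ell\sqrt E/2)$, contradicting (A.2).

Finally, (c) implies (b), and the last assertion follows by maximizing $\ell^2a(\ell)$ in (1). □

### Proof of Corollary 2

The log ratio converges in law to $L_F(X,\ell Z)+G$, which has no atoms, so (T) and (N) hold. Without fast components, (1) holds and Theorem 1 gives $\delta(d,\ell)\to0$.

With fast components, $e^{L_F(X,\ell Z)}$ is nonconstant and has mean 1. Jensen's inequality gives $a(\ell)<2\Phi(-\ell\sqrt{E_R}/2)$. It is strict because, for $G$ near 0, the variable $e^{L_F+G}$ falls on each side of 1 with positive probability. On the other hand, $1\wedge xy\ge(1\wedge x)(1\wedge y)$. Comparing normal densities, we get for $\ell\ge1$

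$$a(\ell)\ge A_{\ell^2}(F)\,2\Phi(-\ell\sqrt{E_R}/2)\ge\ell^{-b}A_1(F)\,2\Phi(-\ell\sqrt{E_R}/2).$$

If $a$ had the form (1), these two bounds would force $E>E_R$ and $E\le E_R$ respectively. So by Theorem 1, $\delta(d,\ell)$ tends to 0 along no subsequence. By (2), its lower limit is positive. □

### Proof of Theorem 3

For a positive density $\rho$, let $H(\rho)=\mathrm E[e^{L_\rho(X,Z)/2}]\le1$, where $X\sim\rho$. By Lemma B.2, Helly's theorem and a diagonal argument, we may pass to a subsequence along which

$$h_t=\lim_dH(K_t\pi)\quad\text{and}\quad\alpha_t(s)=\lim_dA_s(K_t\pi)$$

exist for all integers $t\ge0$ and all $s>0$. By Lemma B.3 they increase with $t$, to limits $h_\infty$ and $\alpha_\infty(s)$. Choose integers $t_d\to\infty$ so slowly that $\tilde\pi=K_{t_d}\pi$ satisfies

$$H(\tilde\pi)\to h_\infty,\qquad H(K_1\tilde\pi)\to h_\infty,\qquad A_s(\tilde\pi)\to\alpha_\infty(s)\ \text{ for rational } s.$$

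Both $\tilde\pi$ and $K_1\tilde\pi$ satisfy (T), again by Lemma B.3.

*Part (a).* Let $U$ be standard normal and independent of $(\tilde X,Z)$. Set $R=e^{L_{\tilde\pi}(\tilde X,Z)}$ and $R'=e^{L_{K_1\tilde\pi}(\tilde X+U,Z)}$. Lemma B.3 gives $R'=\mathrm E[R\mid\tilde X+U,Z]$, so

$$\mathrm E\left[\frac{(\sqrt R-\sqrt{R'})^2}{2\sqrt{R'}}\right]=\mathrm E\sqrt{R'}-\mathrm E\sqrt R=H(K_1\tilde\pi)-H(\tilde\pi)\to0 .$$

As $\log R'$ is tight, $\log R-\log R'\to_p0$. Shifting $\tilde X$ by $-U$, as Lemma B.1 permits, we obtain

$$L_{\tilde\pi}(\tilde X-U,Z)-L_{K_1\tilde\pi}(\tilde X,Z)\to_p0 .$$

Take a second standard normal vector $U'$ such that $(U,U')$ is jointly normal, independent of $(\tilde X,Z)$, and has cross-covariance $\frac12I_d$. The last display also holds with $U'$ in place of $U$. Subtracting the two statements and shifting $\tilde X$ by $U'$ gives

$$L_{\tilde\pi}(\tilde X+U'-U,Z)-L_{\tilde\pi}(\tilde X,Z)\to_p0 .$$

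Since $U'-U$ is standard normal, Lemma B.4 yields (4) with $|\beta|$ tight. Along a further subsequence, $|\beta|^2\Rightarrow\mathcal E$.

*Part (b).* If $G\sim N(-\sigma^2/2,\sigma^2)$, then $\mathrm E[1\wedge e^G]=2\Phi(-\sigma/2)$. So (4) implies $A_{\ell^2}(\tilde\pi)\to\tilde a(\ell)$ for every $\ell$. Thus $\alpha_\infty(\ell^2)=\tilde a(\ell)$ when $\ell^2$ is rational. This extends to all $\ell$, because $\alpha_\infty$ is monotone and $\tilde a$ is continuous. Finally, $a(\ell)=\alpha_0(\ell^2)\le\alpha_\infty(\ell^2)$.

*Part (c).* Put $e_0=\operatorname{ess\,inf}\mathcal E$ and $\lambda_0=\liminf_{\ell\to\infty}\ell^{-2}\log a(\ell)$. The normal tail estimate gives $\ell^{-2}\log\tilde a(\ell)\to-e_0/8$. In view of (b), we need only show that $\lambda_0\ge-e_0/8$.

Apply Lemma B.2(a) to $K_t\pi\wedge M\pi$, and use $|A_s(\rho)-A_s(\rho')|\le2\|\rho-\rho'\|_1$. For real $k\ge1$, this gives

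$$A_s(K_t\pi)\le\big(MA_{ks}(\pi)\big)^{1/k}+2\int(K_t\pi-M\pi)_+ .$$

The integral is at most $\mathrm E[(e^{L_\pi(X,\sqrt tZ)}-M)_+]$. For fixed $t$, Lemma B.1 shows that it tends to 0 as $M\to\infty$, uniformly in $d$. Let $d\to\infty$, then $k\to\infty$ along a sequence realizing $\lambda_0$, then $M\to\infty$, and finally $t\to\infty$. We obtain $\tilde a(\sqrt s)\le e^{s\lambda_0}$ for all $s>0$. Letting $s\to\infty$ gives $\lambda_0\ge-e_0/8$. □

### Proof of Theorem 4

Write $L(v)=L_\pi(X,v)$ and $\tilde L(v)=L_{\tilde\pi}(X+W,v)$. We say that *the orders agree at $s$* if $\mathrm P(L(V)\tilde L(V)>0)\to1$, where $V\sim N(0,sI_d)$ is independent of $(X,W)$. We omit the argument $V$ when it is clear.

*Step 1: $a(\sqrt s)=\tilde a(\sqrt s)$ if and only if the orders agree at $s$.* Since $\mathrm E[e^L]=1$, we have $1-A_s(\pi)=\frac12\mathrm E|e^L-1|$, and similarly for $\tilde\pi$. By Lemma B.3, $\mathrm E|e^{\tilde L}-1|=\mathrm E[(e^L-1)\operatorname{sgn}\tilde L]$. Therefore

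$$2\{A_s(\tilde\pi)-A_s(\pi)\}=\mathrm E\big[\,|e^L-1|\,(1-\operatorname{sgn}L\operatorname{sgn}\tilde L)\big]. \tag{A.3}$$

If this tends to 0, then (N) forces the orders to agree. The converse follows from the uniform integrability of $e^L$.

*Step 2: agreement at some $s$ implies $\mathcal E>0$ almost surely.* By (A.3) and Lemma B.3,

$$\mathrm E\big[|e^L-1|;\,|\tilde L|<\epsilon\big]=\mathrm E\big[|e^{\tilde L}-1|;\,|\tilde L|<\epsilon\big]+o(1)\le e^\epsilon-1+o(1).$$

Using (4), we deduce for every $\epsilon'>0$ that

$$\mathrm P(\mathcal E=0)\le\liminf_d\mathrm P(|\tilde L|<\epsilon)\le\limsup_d\mathrm P(|L|\le\epsilon')+\frac{e^\epsilon-1}{1-e^{-\epsilon'}} .$$

Let $\epsilon\to0$ and then $\epsilon'\to0$.

*Step 3: agreement at $s$ implies agreement at every $r\in(0,4s)$.* We compare $X$ and $X+V$ through a point of intermediate height. Let $V\sim N(0,rI_d)$ and $U\sim N(0,(s-r/4)I_d)$ be independent of each other and of $(X,W)$. Set $V_1=V/2+U$ and $V_2=V/2-U$. Each has law $N(0,sI_d)$, and their sum is $V$.

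Apply the hypothesis to $V_1$. Apply it also to $V_2$, and then shift $X$ by $V_1$, using Lemma B.1 with $\Xi=(W,U,V)$. With probability tending to 1,

$$L(V_1)\tilde L(V_1)>0\quad\text{and}\quad\{L(V)-L(V_1)\}\{\tilde L(V)-\tilde L(V_1)\}>0 .$$

Let $B=\{L(V)\tilde L(V)\le0\}$, and let $C$ be the event that $\tilde L(V_1)$ lies strictly between 0 and $\tilde L(V)$. On $C$, the two displayed inequalities give $L(V_1)$ and $L(V)-L(V_1)$ the sign of $\tilde L(V)$. Hence $\mathrm P(B\cap C)\to0$.

It remains to remove $C$. Define

$$\Gamma_M=\big\{M^{-1}\le|\beta|\le M,\ \ M^{-1}\le|\tilde L(V)|\le M,\ \ |\beta\cdot V|\le M\big\}.$$

By (4) and Step 2, $\liminf_d\mathrm P(\Gamma_M)\to1$ as $M\to\infty$. Let $C'$ be the event that $\beta\cdot V_1-s|\beta|^2/2$ lies in the middle third of the interval between 0 and $\tilde L(V)$. By (4), $\mathrm P((C'\cap\Gamma_M)\setminus C)\to0$.

Given $(X,W,V)$, the variable $\beta\cdot V_1$ is normal with mean $\beta\cdot V/2$ and variance $(s-r/4)|\beta|^2$. On $\Gamma_M$, the conditional probability of $C'$ is therefore at least some $c_M>0$ not depending on $d$. Since $B$ and $\Gamma_M$ are determined by $(X,W,V)$,

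$$c_M\,\mathrm P(B\cap\Gamma_M)\le\mathrm P(B\cap C)+o(1)\to0 .$$

Letting $M\to\infty$ gives $\mathrm P(B)\to0$.

By iterating Step 3, agreement at one variance implies agreement at all of them. Step 1 then gives the dichotomy, and (5) follows from (4) and Step 2. □

### Proof of Theorem 5

Let $I=\mathrm E|\nabla g(X)|^2$, $\psi=\Delta g+\frac12|\nabla g|^2$ and $V_1=\mathrm{Var}(|\nabla g(X)|^2)$. For $y\in\mathbf R$, put $z=\frac12+iy$ and $w=|z|^2$. We have

$$\nabla F^z=zF^z\nabla g,\qquad\Delta F^z=z\big(\psi+iy|\nabla g|^2\big)F^z,$$

and both are square integrable. For $y=0$, integration by parts gives $\mathrm E[\psi(X)]=-I/2$. Also $V_0>0$, since the Laplacian has no eigenfunction in $L^2(\mathbf R^b)$.

Let $\nu_y$ be the probability measure attached to $F^z$ by (B.2). Its mean is $\frac12\|\nabla F^z\|_2^2=wI/2$ and its second moment is $\frac14\|\Delta F^z\|_2^2$. Its variance is thus $\frac w4(V_0+y^2V_1)$.

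Set $\varepsilon=1/(E_R+I)$ and $\ell^2=4\varepsilon u^2$. The Fourier transform of the Cauchy density gives $1\wedge e^x=\int e^{zx}\,dy/(2\pi w)$. Since $\mathrm E[e^{zG}]=e^{-\sigma^2w/2}$, formula (3) becomes

$$a=\iint\exp\Big\{-u^2\big(2w+4\varepsilon(\lambda-wI/2)\big)\Big\}\,\nu_y(d\lambda)\,\frac{dy}{2\pi w}.$$

For $0\le\varepsilon\le1/(2I)$, the coefficient of $-u^2$ is at least $w$. Dominated convergence shows that $\partial_\varepsilon^2a$ and $\partial_u\partial_\varepsilon^2a$ exist and are continuous for such $\varepsilon$ and all $u>0$. At $\varepsilon=0$ we have $a=2\Phi(-u)$, $\partial_\varepsilon a=0$ and

$$\tfrac12\partial_\varepsilon^2a=2u^4\int e^{-2u^2w}(V_0+y^2V_1)\frac{dy}{2\pi}=\phi(u)\big(u^3V_0+\tfrac14uV_1\big).$$

Write $a=2\Phi(-k(u))$. Taylor's formula gives

$$k(u)=u-\varepsilon^2\big(\tfrac12u^3V_0+\tfrac18uV_1\big)+o(\varepsilon^2), \tag{A.4}$$

in $C^1$ on compact subsets of $(0,\infty)$.

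Jensen's inequality gives $a\le2\Phi(-u\sqrt{1-\varepsilon I})$. Together with (A.4), this shows that maximizers $\hat u$ of $u^2a$ exist and converge to $u_*$. At $\hat u$ we have $2\Phi(-k)=\hat uk'\phi(k)$, so

$$k\phi(k)-2\Phi(-k)=\phi(k)(k-\hat uk')=\phi(u_*)u_*^3V_0\,\varepsilon^2+o(\varepsilon^2).$$

As a function of $k$, the left side vanishes at $u_*$, with derivative $\phi(u_*)(3-u_*^2)$. Hence $k(\hat u)-u_*\sim u_*^3V_0\varepsilon^2/(3-u_*^2)$, and

$$a_*-a(\hat\ell)\sim\frac{2a_*u_*^2}{3-u_*^2}\,V_0\,\varepsilon^2 . \tag{A.5}$$

Now take any scalings with $u\to u_*$, so that $\ell\to0$ and $\sigma\to2u_*$. By (A.4), this includes the scaling with acceptance rate $a_*$. Let $\Psi(t)=\Phi(t/\sigma-\sigma/2)$, for which $\Psi'(0)=2\Psi''(0)=\phi(\sigma/2)/\sigma$. Second-order expansions of $g$ and $\Psi$ give, for each $x$,

$$\ell^{-2}\Big\{\mathrm E\big[\Psi(L_F(x,\ell Z))\big]-\Psi(0)\Big\}\to\frac{\phi(u_*)}{4u_*}\,\psi(x).$$

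Since $\nabla^2g$ is bounded, the left side is dominated by a multiple of $1+|\nabla g(x)|^2$. The convergence therefore holds in $L^2(F)$, and

$$\delta(\ell)\sim\frac{\ell^4\phi(u_*)^2}{16u_*^2}\,V_0\sim a_*^2V_0\,\varepsilon^2 .$$

As $\varepsilon\sim1/E_R$, this and (A.5) prove the theorem. □

## Appendix B. Lemmas

### Shifting the Current State

**Lemma B.1.** *Let $\rho=\rho_d$ be positive densities satisfying (T), and let $X\sim\rho$. Let $\Xi=\Xi_d$ be a random vector independent of $X$, and let $V$ be a function of $\Xi$ with law $N(0,sI_d)$, where $s>0$ is fixed. Then:*

*(a) $L_\rho(X,V)$ is tight and $e^{L_\rho(X,V)}$ is uniformly integrable;*

*(b) if $\varphi_d(X,\Xi)$ is tight, or tends to 0 in probability, then the same is true of $\varphi_d(X+V,\Xi)$.*

*Proof.* Translation invariance of Lebesgue measure gives, for $\varphi\ge0$,

$$\mathrm E\big[e^{L_\rho(X,V)}\varphi(X+V,\Xi)\big]=\mathrm E[\varphi(X,\Xi)]. \tag{B.1}$$

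Consequently, for every Borel set $B$,

$$\mathrm P\big((X+V,\Xi)\in B\big)\le\mathrm P\big(L_\rho(X,V)<-M\big)+e^M\,\mathrm P\big((X,\Xi)\in B\big).$$

So (b) holds at any variance $s$ for which $L_\rho(X,V)$ is tight.

Suppose that $s$ is such a variance. For $0<r\le4s$, a vector with law $N(0,rI_d)$ can be realized as $V_1+V_2$, where the $V_i$ are correlated and have law $N(0,sI_d)$. Then

$$L_\rho(X,V_1+V_2)=L_\rho(X,V_1)+L_\rho(X+V_1,V_2)$$

is tight by (b). Starting from $s=1$, we reach every variance. Finally, (B.1) gives

$$\mathrm E\big[e^{L_\rho(X,V)};\,L_\rho(X,V)>M\big]=\mathrm P\big(L_\rho(X,-V)<-M\big),$$

which proves uniform integrability. □

### Dependence on the Proposal Variance

For $\varphi\in L^2$, Plancherel's theorem gives

$$\int\bar\varphi\,K_s\varphi=\int_0^\infty e^{-s\lambda}\,\nu(d\lambda), \tag{B.2}$$

where $\nu$ is the image of $|\hat\varphi(\xi)|^2d\xi$ under $\xi\mapsto|\xi|^2/2$ and has mass $\|\varphi\|_2^2$.

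**Lemma B.2.** *(a) If $\rho\ge0$ and $\int\rho\le1$, then $A_s(\rho)$ is nonincreasing in $s$, and $A_s(\rho)\le A_{ks}(\rho)^{1/k}$ for $k\ge1$.*

*(b) If (N) holds, then it holds with $\sqrt sZ$ in place of $Z$, for every $s>0$.*

*Proof.* (a) Apply (B.2) to $\varphi=\mathbf 1\{\rho>r\}$ and integrate over $r>0$. This expresses $A_s(\rho)$ as the Laplace transform of a measure of mass $\int\rho$. Monotonicity follows, and Hölder's inequality gives the bound.

(b) Write $L_s=L_\pi(X,\sqrt sZ)$. By (B.2) with $\varphi=\pi^{1/2+iy}$, the function $s\mapsto\mathrm E[e^{(1/2+iy)L_s}]$ is the Laplace transform of a probability measure. Averaging over $y\sim N(0,\epsilon^{-2})$ shows that the same is true of

$$Q_s=\mathrm E\big[\exp\{L_s/2-L_s^2/(2\epsilon^2)\}\big].$$

Hence $Q_s\le Q_1^{s\wedge1}$. For $\epsilon\le1$, we have

$$\mathrm P(|L_s|\le\epsilon)\le eQ_s\quad\text{and}\quad Q_1\le e^{1/2}\,\mathrm P(|L_1|\le\sqrt\epsilon)+e^{-1/(2\epsilon)},$$

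and the claim follows. □

### Smoothing the Target

**Lemma B.3.** *Let $\rho$ be a positive density, and let $X\sim\rho$, $W\sim N(0,tI_d)$ and $V\sim N(0,sI_d)$ be independent. Then*

$$e^{L_{K_t\rho}(X+W,V)}=\mathrm E\big[e^{L_\rho(X,V)}\mid X+W,V\big].$$

*Consequently, $A_s(K_t\rho)$ and $H(K_t\rho)$ are nondecreasing in $t$. If $\rho_d$ satisfies (T), then so does $K_{t_d}\rho_d$ for any sequence $t_d$.*

*Proof.* Given $X+W=y$, the variable $W$ has density $\rho(y-w)/K_t\rho(y)$ with respect to $N(0,tI_d)$. Integrating $\rho(y-w+v)/\rho(y-w)$ against it gives $K_t\rho(y+v)/K_t\rho(y)$, which is the identity. Monotonicity follows from Jensen's inequality and $K_{t+t'}=K_{t'}K_t$.

Denote the original and smoothed log ratios by $L$ and $L'$. Markov's inequality gives $\mathrm P(L'>M)\le e^{-M}$. For the lower tail, the identity gives

$$\mathrm P(L'<-2M)\le\mathrm P(L<-M)+e^M\,\mathrm E[e^L;\,L'<-2M]\le\mathrm P(L<-M)+e^{-M}.\qquad\square$$

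### Affine Form of an Invariant Log Ratio

**Lemma B.4.** *Let $\rho=\rho_d$ be positive densities satisfying (T), let $X\sim\rho$, and write $L=L_\rho$. Suppose that $L(X+Z',Z)-L(X,Z)\to_p0$, where $Z'$ is standard normal and independent of $(X,Z)$. Then there are Borel maps $\beta_d$ such that $|\beta_d(X)|$ is tight and, for every $\ell>0$,*

$$L(X,\ell Z)=\ell\,\beta_d(X)\cdot Z-\tfrac12\ell^2|\beta_d(X)|^2+o_p(1).$$

*Proof. Step 1: invariance at all variances.* The function $D(x;v,z)=L(x+v,z)-L(x,z)$ is symmetric in $(v,z)$ and satisfies

$$D(x;v_1+v_2,z)=D(x;v_1,z)+D(x+v_1;v_2,z).$$

Split each argument in turn into two correlated normal vectors, as in the proof of Lemma B.1. We find that $D(X;V',V)\to_p0$ whenever $V'$ and $V$ are centred isotropic normal vectors of fixed variances, independent of each other and of $X$.

Fix $\ell$. From now on, $V$ and $V'$ have law $N(0,\ell^2I_d)$, and $X,Z,V,V'$ are independent. We write $\|\cdot\|$ for the norm of $L^2(N(0,\ell^2I_d))$.

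*Step 2: a product rule in mean square.* Put

$$\chi_x(v)=e^{L(x,v)/2},\qquad R_x(v,z)=\chi_x(v+z)-\chi_x(v)\chi_x(z),\qquad\epsilon(x)^2=\mathrm E[R_x(V,Z)^2].$$

Since $R_X(V,Z)=\chi_X(V)\chi_X(Z)(e^{D(X;V,Z)/2}-1)$, we have $R_X(V,Z)\to_p0$.

Let $\Gamma_C$ be the event that $\mathrm E[\chi_X(V)^2\mid X]$ and $\mathrm E[\chi_X(Z)^2\mid X]$ are both at most $C$. It has probability at least $1-2/C$. By conditional independence,

$$\mathrm E\big[\chi_X(V)^2\chi_X(Z)^2;\ \Gamma_C,\ \chi_X(V)\chi_X(Z)>M\big]\le C\sum_{U\in\{V,Z\}}\mathrm E\big[\chi_X(U)^2;\ \chi_X(U)^2>M\big].$$

With Lemma B.1(a), this shows that $R_X(V,Z)^2\mathbf 1_{\Gamma_C}$ is uniformly integrable, so its mean tends to 0. As $C$ is arbitrary, $\epsilon(X)\to_p0$.

*Step 3: solving the product rule.* Define

$$m(x)=\mathrm E[\chi_x(Z)],\qquad\zeta(x)=\mathrm E[Z\chi_x(Z)]/m(x),$$

neither of which depends on $\ell$. Since $m(x)\ge e^{-M/2}\,\mathrm P(L(x,Z)\ge-M)$, the variable $1/m(X)$ is tight. Bessel's inequality gives $|m(x)\zeta(x)|^2\le\mathrm E[\chi_x(Z)^2]$, and the right side has mean 1 under $\rho$. So $|\zeta(X)|$ is tight.

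Fix $x$ and let $T(v)=\mathrm E[\chi_x(v+Z)]$. This is a multiple of $(K_1\sqrt\rho)(x+v)$. It is smooth and bounded, with bounded gradient $\nabla T(v)=\mathrm E[Z\chi_x(v+Z)]$. Thus

$$T(v)-m\chi_x(v)=\mathrm E[R_x(v,Z)],\qquad\nabla T(v)-m\zeta\chi_x(v)=\mathrm E[ZR_x(v,Z)].$$

Using Bessel's inequality again,

$$\|T-m\chi_x\|\le\epsilon(x),\qquad\|\nabla T-\zeta T\|\le(1+|\zeta|)\,\epsilon(x).$$

Apply the Gaussian Poincaré inequality $\mathrm{Var}_\mu\varphi\le\ell^2\int|\nabla\varphi|^2d\mu$ to $\varphi(v)=T(v)e^{-\zeta\cdot v}$ and $\mu=N(2\ell^2\zeta,\ell^2I_d)$. The density of $\mu$ relative to $N(0,\ell^2I_d)$ is proportional to $e^{2\zeta\cdot v}$. So for some $c>0$,

$$\|T-ce^{\zeta\cdot v}\|\le\ell\,\|\nabla T-\zeta T\|.$$

Hence $\chi_x$ lies within $(1+\ell+\ell|\zeta|)\epsilon(x)/m$ of a positive multiple of $e_x(v)=\exp(\zeta\cdot v-\ell^2|\zeta|^2)$, which has norm 1. Writing $\kappa(x)=\|\chi_x\|^2=\mathrm E[e^{L(x,V)}]$, we conclude that

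$$\big\|\chi_X-\sqrt{\kappa(X)}\,e_X\big\|\to_p0 . \tag{B.3}$$

*Step 4: $\kappa(X)\to_p1$.* Let $\kappa_M(x)=\mathrm E[e^{L(x,V)}\wedge M]$. Then

$$\mathrm E|\kappa_M(X+V')-\kappa_M(X)|\le M\,\mathrm E\big[|D(X;V',V)|\wedge1\big],$$

which tends to 0 if $M=M_d\to\infty$ slowly enough. By Lemma B.1(a), $(\kappa-\kappa_{M_d})(X)\to_p0$. By Lemma B.1(b), the same holds at $X+V'$. Therefore $\kappa(X+V')-\kappa(X)\to_p0$.

The density of $X+V'$ is $\kappa\rho$. So $\mathrm E[\kappa(X)]=1$ and

$$\mathrm E\left[\frac{\kappa(X)-1}{\kappa(X)+1}\right]=\mathrm E\left[\frac1{\kappa(X+V')+1}-\frac1{\kappa(X)+1}\right]\to0 .$$

Taking expectations in the identity

$$\frac{(\kappa-1)^2}{2(\kappa+1)}=\frac{\kappa-1}2-\frac{\kappa-1}{\kappa+1}$$

shows that $\kappa(X)\to_p1$.

By (B.3), $\chi_X(V)-e_X(V)\to_p0$. Since $\log\chi_X(V)$ is tight, we may take logarithms, and the lemma follows with $\beta_d=2\zeta$. □
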